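# Range-only Encirclement of a Maneuvering Target along Smooth Closed Patterns: A Threshold for Zero Steady-state Error and the Cost of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed unicycle measures only its distance to a slower target of unknown motion. It must travel along a smooth simple closed curve that translates with the target. The target has known bounds on its speed, acceleration and Hölder smoothness of order $\beta\ge2$. The robot executes its commands exactly, and its turn-rate limit exceeds what the pattern and these bounds can demand. Unless the pattern is a circle centered at the target, we show that exact ranges permit zero steady-state error if and only if $\beta>2$. Thus bounded jerk suffices, with global and eventually exponential convergence, whereas bounded acceleration does not. For $\beta>2$ and range noise of small known amplitude $\varepsilon$, an explicit controller has steady-state error $O(\varepsilon^\nu)$, where $\nu=\min\{2(\beta-2)/(3\beta),(\beta-1)/(2\beta)\}$. No deterministic controller improves this exponent when the target is allowed to be sufficiently agile.

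## 1 Introduction

A robot that escorts or watches another vehicle is often required to travel around it on a prescribed curve. A circle gives the circumnavigation problem, and other shapes give the more general problem of target encirclement. What can be achieved depends on what the robot senses.

When both range and bearing are available, guidance laws for general smooth shapes are known (Sinha and Cao, 2022).

When the robot knows its own position and measures range, it can try to locate the target. Shames et al. (2012) do so while circumnavigating, with an error bound proportional to the speed of the target. Exact localization of a moving target has been studied under parametric models such as constant velocity (Song, 1999; Pillon et al., 2016). Liu et al. (2025) allow unknown motion, use two vehicles, and obtain a bounded error.

When no position is supplied, the range can be fed back directly. Cao (2015) treats a circle around a stationary target. Matveev et al. (2011) and Dong et al. (2020) regulate the distance to a moving target. Dong et al. (2019), the starting point of this paper, pursue zero steady-state error for smooth patterns other than circles, and name moving targets as a motivation. Their analysis concerns a stationary target and a pattern specified by a time-varying range.

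This leaves open whether a *shape* can be held exactly around a target that keeps maneuvering. Regulating the range is not enough, since a shape also involves the bearing. The robot can learn the bearing by leaving the pattern, but every departure counts as error.

We answer the question for a unicycle with exact kinematics, a sufficient turn-rate limit, and a slower target with known Hölder smoothness of order $\beta\ge2$. For every smooth simple closed pattern other than a centered circle, zero steady-state error is possible exactly when $\beta>2$. We also determine the optimal order of the error under small bounded range noise, provided that the target's maneuvering bounds exceed a constant. For a centered circle, we find the same order for joint localization and circumnavigation, without that proviso. To our knowledge, neither the threshold nor the noise exponent was known.

Section 2 states the problem and the main theorem, and Section 3 constructs the controller. Section 4 proves its convergence. Section 5 improves the accuracy for very smooth targets. Section 6 gives the lower bounds, and Section 7 concludes.

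## 2 Problem Formulation

After scaling its speed to one, the robot obeys
$$\dot p=[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=u,\qquad |u|\le\bar u. \tag{1}$$
We use the frame in which $p(0)=0$ and $\theta(0)=0$. The robot obtains $p(t)$ by integrating its own commands. For a target at $q(t)\in\mathbb R^2$, let $x=p-q$ and $d=|x|$. The only measurement is
$$y(t)=d(t)+\omega(t),\qquad |\omega(t)|\le\varepsilon .$$

Fix $\beta\ge2$ and put $k=\lceil\beta\rceil$. For $q\in C^{k-1}$, let $\|q\|_\beta$ be the largest of the numbers $\sup|q^{(i)}|$, $3\le i\le k-1$, and the Hölder constant of $q^{(k-1)}$ with exponent $\beta-k+1$. A target is *admissible* if
$$|\dot q|\le w,\qquad |\ddot q|\le a\ \text{ a.e.},\qquad \|q\|_\beta\le L, \tag{2}$$
where $0<w<1$ and $a,L>0$. Its initial position is arbitrary. Thus $\beta=2$ means bounded acceleration, and $\beta=3$ adds bounded jerk.

The *pattern* is a $C^\infty$ simple closed curve $\Gamma$ with periodic unit-speed parametrization $\gamma(s)$. It need not be star-shaped. Its tangent, left normal and curvature are $T,N,\kappa$, and $\bar\kappa=\max|\kappa|$. We call $\Gamma$ *noncircular* if it is not a circle centered at the origin.

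A *controller* is a deterministic causal rule from $y$ to $u$ for which the closed loop has a unique solution on every interval $[0,t]$. It may depend on $\varepsilon$ and on the data $(\gamma,\bar u,\beta,w,a,L)$. The best guaranteed steady-state error is
$$E(\varepsilon)=\inf_{\text{controllers}}\ \sup_{q,\ \omega}\ \limsup_{t\to\infty}\ \operatorname{dist}(x(t),\Gamma), \tag{3}$$
where $q$ is admissible and $|\omega|\le\varepsilon$. Our controllers require
$$\bar u>u_*:=\max_{v_1^2+v_2^2\le w^2}\frac{a+\bar\kappa\big(\sqrt{1-v_2^2}-v_1\big)^2}{\sqrt{1-v_2^2}} . \tag{4}$$
By (10) below, $u_*$ is the worst-case turn rate for exact motion along the pattern, computed from the bounds $w,a,\bar\kappa$. Any positive margin above it is enough. Define
$$\nu=\min\Big\{\frac{2(\beta-2)}{3\beta},\ \frac{\beta-1}{2\beta}\Big\}. \tag{5}$$
The first term is the minimum for $\beta\le5$, and the second for $\beta\ge5$. Bounded jerk gives $\nu=2/9$.

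Throughout, $C,c>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the data.

**Theorem 1.** *Let $\Gamma$ be noncircular and let (4) hold.*

1. *$E(0)=0$ if and only if $\beta>2$. In that case one controller attains zero steady-state error for all admissible targets.*
2. *For $\beta>2$ there is $M_0=M_0(\gamma,w,\beta)$ such that, if $a,L\ge M_0$, then $E(\varepsilon)\asymp\varepsilon^\nu$ as $\varepsilon\to0$.*

The theorem follows from Propositions 1–3.

## 3 Controller Design

The controller alternates between brief maneuvers that reveal the position of the target and longer corrections that restore the pattern.

### 3.1 Position fixes from ranges

A *probe* of step $\tau$ ending at time $t$ is a piece of the robot's motion together with a known smooth curve $P$ on $[t-k\tau,t]$. We require that $p=P$ on $[t-k\tau,t-\tau]$ and that $b:=p(t)-P(t)\ne0$. The *direction* of the probe is $n=b/|b|$, and its *output* is
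$$m=\frac1{2|b|}\Big(|b|^2+\sum_{i=0}^k(-1)^i\binom ki\,y(t-i\tau)^2\Big). \tag{6}$$
The output estimates $\langle n,x(t)\rangle$.

The simplest probe is a *lane change*. The robot moves straight for time $(k-1)\tau$, and then applies $u=\bar u$ and $u=-\bar u$ for time $\tau/2$ each. Here $P$ is the continued straight line. In the frame of the heading,
$$b=\frac2{\bar u}\Big[\sin\frac{\bar u\tau}2-\frac{\bar u\tau}2,\ \ 1-\cos\frac{\bar u\tau}2\Big]^\top . \tag{7}$$
For small $\tau$, we have $|b|\asymp\tau^2$, and $n$ is within $O(\tau)$ of the left normal to the heading.

A *slot* of length $\ell\ge2k\tau$ consists of straight motion with two identical lane changes. They end at the midpoint $t'$ and the endpoint $t''$ of the slot. Let $m_1,m_2$ be their outputs and $n$ their common direction. Let $e$ be the forward-pointing unit vector orthogonal to $n$. With $A_1=y(t')^2-m_1^2$, $A_2=y(t'')^2-m_2^2$ and $A^+=\max\{A,0\}$, set
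$$\begin{cases}\hat x(t'')=m_2n+\sqrt{A_2^+}\,e,&\text{if }A_2\ge A_1,\\[2pt] \hat x(t')=m_1n-\sqrt{A_1^+}\,e,&\text{if }A_2<A_1.\end{cases} \tag{8}$$
The *fix* of the slot is $p-\hat x$ at the selected time.

### 3.2 Steering relative to an estimate

Let $\zeta$ be a unit-speed, $C^1$, piecewise smooth path with curvature at most $\bar\kappa$ in modulus. We use $T,N,\kappa$ for this path too. Given a polynomial estimate $\hat q(t)$ of the target and a lateral offset $z(t)$, put $\phi=\arcsin(\langle\dot{\hat q},N(s)\rangle+\dot z)$. Define the *phase* $s$ and the control by
$$\dot s=\Lambda(t,s,z,\dot z):=\frac{\cos\phi-\langle\dot{\hat q},T(s)\rangle}{1-\kappa(s)z}, \tag{9}$$
$$u=\frac{\langle\ddot{\hat q},N(s)\rangle+\ddot z+\kappa(s)(1-\kappa(s)z)\dot s^2}{\cos\phi}. \tag{10}$$

Let $V(v,s)=\sqrt{1-\langle v,N\rangle^2}\,T+\langle v,N\rangle N$. The *misalignment* of the robot with $\hat q$, at phase $s$ and scale $h$, is
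$$\lambda=h^{-2}|p-\hat q-\zeta(s)|+h^{-1}|\dot p-V(\dot{\hat q},s)|. \tag{11}$$
The robot is *aligned* with $\hat q$ if $\lambda=0$.

A *realignment* of duration $h$ first resets $s$ to a parameter in $[s-1/\bar\kappa,s+1/\bar\kappa]$ that minimizes $|p-\hat q-\zeta|$. It then applies (9)–(10) with a cubic offset $z$. The cubic starts from
$$z=\langle p-\hat q-\zeta(s),N(s)\rangle,\qquad \dot z=\langle\dot p-\dot{\hat q},N(s)\rangle$$
and reaches $z=\dot z=0$ after time $h$.

### 3.3 Range-only controller for encircling

Let $2<\beta\le5$. The parameters $\tau_0,D,\mu,h_0$ will be chosen in this order, independently of the initial distance.

**Homing.** Repeat the following round as long as $y\ge D$ at its start. Make a lane change of step $\tau_0$, a quarter turn, and a second such lane change. From their outputs and directions, form $\hat x=m_1n_1+m_2n_2$. Turn toward $-\hat x$ and move straight for time $|\hat x|$. All turns use the rate $\bar u$.

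**Encircling.** Reset the clock to $t_0=0$. For $j\ge0$, put
$$h_j=\max\Big\{\frac{h_0}{j+1},\ \mu^{-2}\varepsilon^{\frac{\beta-2}{3\beta}}\Big\},\qquad \tau^{(j)}=(\mu^2h_j)^{\frac3{\beta-2}},\qquad t_{j+1}=t_j+h_j. \tag{12}$$
Cycle $j$ occupies $[t_j,t_{j+1}]$ and begins with a slot of length $\mu h_j$ and step $\tau^{(j)}$. The remainder of cycles $0$ and $1$ is straight motion. For $j\ge2$, let $\hat q_j$ be the quadratic polynomial through the last three fixes. The remainder of cycle $j$ is a realignment with $\hat q_j$.

The path $\zeta$ is chosen once, at the end of slot $2$. It starts at $p-\hat q_2$ in the direction of $\dot p-\dot{\hat q}_2$. It follows a shortest path of curvature at most $\bar\kappa$ to the position and direction of $\gamma$ at $s=0$ (Dubins, 1957). It equals $\gamma$ for $s\ge0$ and is extended backward by a half-line. The phase is initialized at the starting point.

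### 3.4 Interpretation and comparison with the literature

The following heuristic explains (12). A lane change measures the lateral component of $x$ with error $(\varepsilon+\tau^\beta)/\tau^2$, which is at best of order $\varepsilon^{1-2/\beta}$. When the target is abeam, this component nearly repeats the range. Moving straight for a time of order $h$ separates the two, at the price of a further factor $1/h$ in the error. It also takes the robot a distance of order $h^2$ from the pattern. Balancing the two gives $h^3\asymp\varepsilon^{1-2/\beta}$.

Several underlying ideas are classical. The conflict between probing and regulation is that of dual control (Feldbaum, 1960). The need for observer maneuvers is familiar in target motion analysis (Song, 1999; Pillon et al., 2016). Fast inputs are used to create additional outputs by Combes et al. (2016). The balance between noise and smoothness is the one met in differentiation (Levant, 2003).

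Unlike the bounds of Shames et al. (2012) and Dong et al. (2020), our bound tends to zero with the noise while $w$, $a$ and $\bar u$ stay fixed. We use more smoothness of the target to obtain this, and Section 6 shows that bounded acceleration is not enough for a noncircular pattern.

## 4 Target Encirclement with Zero Steady-state Error

### 4.1 Convergence and accuracy

**Proposition 1.** *Let $2<\beta\le5$ and let (4) hold. There are parameters $\tau_0,D,\mu,h_0$ and a number $\varepsilon_0>0$, depending only on the data, with the following property. For every $\varepsilon\le\varepsilon_0$, admissible target and noise, there is a finite $t_*$ such that, for $t\ge t_*$,*
$$|x(t)-\gamma(s(t))|\le\begin{cases}C\exp(-(t-t_*)),&\varepsilon=0,\\ C\varepsilon^\nu,&\varepsilon>0.\end{cases} \tag{13}$$
*Here $s$ is a continuous phase computed by the controller, with $\dot s\ge(1-w)/4$. The bound $|u|\le\bar u$ holds at all times.*

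Hence the robot keeps traveling around the pattern, and $p-\gamma(s)$ locates the target with the same accuracy. A target admissible for some $\beta>5$ is admissible for $\beta=5$. The case $\varepsilon=0$ therefore holds for every $\beta>2$.

### 4.2 Proof of Proposition 1

Lemmas 1 and 2 bound the errors of a probe and of a fix. Lemma 3 treats steering, and Lemma 4 treats homing.

**Lemma 1.** *Let $\beta>2$ and $\tau,\varepsilon\le1$. If the derivatives of $P$ of orders $1,\dots,k$ are $O(1)$, then*
$$|m-\langle n,x(t)\rangle|\le C(1+d(t))(\varepsilon+\tau^\beta)/|b| .$$

*Proof.* Let $f=|P-q|^2$. Then $f(t-i\tau)=d(t-i\tau)^2$ for $1\le i\le k$, whereas
$$d(t)^2=f(t)+2\langle b,x(t)\rangle-|b|^2 .$$
On $[t-k\tau,t]$, the function $f^{(k-1)}$ is Hölder with exponent $\beta-k+1$ and constant $O(1+d(t))$. A $k$th difference annihilates polynomials of degree less than $k$. By Taylor's formula, the $k$th difference of $f$ is thus $O((1+d(t))\tau^\beta)$. Finally, $|y^2-d^2|\le\varepsilon(2d+\varepsilon)$. Substitution in (6) gives the claim. ∎

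**Lemma 2.** *Consider a slot of length $\ell\le1$ in which $d=O(1)$, and put $\eta=(\varepsilon+\tau^\beta)/\tau^2$. If $\tau$ and $\eta/\ell^2$ are sufficiently small, the fix has error $O(\eta/\ell)$.*

*Proof.* Put $X_1=\langle x(t'),e\rangle$ and $X_2=\langle x(t''),e\rangle$. By Lemma 1, both outputs have error $O(\eta)$, so $A_i=X_i^2+O(\eta)$. The heading stays within $O(\tau)$ of $e$, which gives $\langle\dot x,e\rangle\ge(1-w)/2$. Hence
$$X_2-X_1\ge(1-w)\ell/4 .$$
Suppose that $A_2\ge A_1$. Then $(X_2-X_1)(X_2+X_1)\ge-C\eta$, so $X_1+X_2\ge-C\eta/\ell$. Adding the displayed inequality gives $X_2\ge c\ell$. Therefore
$$\Big|\sqrt{A_2^+}-X_2\Big|\le|A_2^+-X_2^2|/X_2=O(\eta/\ell).$$
If $A_2<A_1$, the same argument gives $X_1\le-c\ell$ and $|\sqrt{A_1^+}+X_1|=O(\eta/\ell)$. ∎

**Lemma 3.** *Under (4), there is $\lambda_0>0$ such that the following holds whenever $|\dot{\hat q}|\le w+\lambda_0$ and $|\ddot{\hat q}|\le a+\lambda_0$.*

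1. *If $|z|,|\dot z|,|\ddot z|\le\lambda_0$, then $\hat q+\zeta(s)+zN(s)$ is a trajectory of (1) with input (10). Moreover, $|u|\le\bar u$ and $(1-w)/2\le\dot s\le3$.*
2. *If the misalignment $\lambda$ at scale $h\le1$ is sufficiently small, a realignment of duration $h$ ends with the robot aligned. The phase is reset by $O(\lambda h^2)$, and $z^{(i)}=O(\lambda h^{2-i})$ for $i=0,1,2$.*

*Proof.* By (9), the curve in part 1 has velocity $\cos\phi\,T+\sin\phi\,N$. Its speed is one and its turn rate is $\kappa\dot s+\dot\phi$. This equals (10), since
$$\dot\phi\cos\phi=\langle\ddot{\hat q},N\rangle-\kappa\dot s\langle\dot{\hat q},T\rangle+\ddot z .$$
If $\lambda_0$ were zero, we would have $|u|\le u_*$ and $1-w\le\dot s\le1+w$. Part 1 follows by continuity and compactness.

For part 2, the tangent turns by at most one radian between the old phase and any point of the search interval. Chords from the old phase are therefore at least half as long as their arcs. Thus the reset is at most $4\lambda h^2$. The minimizer is interior, so $p-\hat q-\zeta(s)$ is parallel to $N(s)$ and has length at most $\lambda h^2$.

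The map $V$ is Lipschitz and $\langle V(v,s)-v,N(s)\rangle=0$. Hence initially $\dot z=O(\lambda h)$ and $\langle\dot p,T(s)\rangle>0$. The curve of part 1 then has the robot's initial position and velocity. Rescaling the cubic to $[0,1]$ gives the bounds on $z$, so part 1 applies. ∎

**Lemma 4.** *For suitable $\tau_0$ and $D$, and all $\varepsilon\le\tau_0^\beta$, homing ends in finite time with $d\le D+1$.*

*Proof.* Let $d_0$ be the range at the start of a round. The two probe directions are orthonormal, and the part of the round before the final straight motion takes time $O(1)$. By Lemma 1, when that motion begins,
$$|x-\hat x|\le C\tau_0^{\beta-2}d_0+C .$$
The robot then moves by $-\hat x$ and the target by at most $w|\hat x|$. The new range is at most $(w+C\tau_0^{\beta-2})d_0+C$. Choose $\tau_0\le1$ small and then $D$ large, so that this is at most $(1+w)d_0/2$ whenever $d_0\ge D-1$. The range then contracts in every round. ∎

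*Proof of Proposition 1.* Fix $\tau_0,D$ by Lemma 4. Until the last paragraph, constants are independent of $\mu$ and $h_0$. Put $\beta'=\min\{\beta,3\}$. Take $\mu$ small, and then $h_0$ with $h_0^{\beta'-2}\le\mu$. Choose $\varepsilon_0\le\tau_0^\beta$ so that the second entry of the maximum in (12) is at most $h_0$.

By (12) and $\beta\le5$,
$$h_j/2\le h_{j+1}\le h_j,\qquad \tau^{(j)}\le\mu^2h_j,\qquad \varepsilon\le(\tau^{(j)})^\beta .$$
Thus each slot is long enough for its probes, and $\eta\le2\mu^6h_j^3$. By Lemma 2, fix $j$ has error $O(\mu^5h_j^2)$, provided that $d=O(1)$ in that slot.

Suppose that this holds for fixes $j-2,j-1,j$. Their times are at least $h_j/2$ apart, and $[t_{j-2},t_{j+2}]$ has length at most $8h_j$. On this interval, $q$ differs from its quadratic Taylor polynomial by $O(h_j^{\beta'-i})$ in the $i$th derivative. Lagrange's formula therefore gives
$$|\hat q_j^{(i)}-q^{(i)}|\le C\mu h_j^{2-i}\quad\text{on }[t_{j-2},t_{j+2}],\qquad i=0,1,2. \tag{14}$$
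In particular, $\hat q_j$ meets the assumptions of Lemma 3.

In the first three cycles, $d\le D+7$. Hence (14) holds for $j=2$, and $|\zeta|=O(1)$ from its starting point onward. At that point, $\dot p-\dot{\hat q}_2$ is a positive multiple of $T$. Also $\langle\dot p,T\rangle>0$, because $|\dot{\hat q}_2|<1$. So the robot is aligned with $\hat q_2$, and it remains so until $t_3$. Fix a constant $\bar d$ exceeding both $D+7$ and one plus the bound on $|\zeta|$.

Assume inductively that $d\le\bar d$ up to time $t_{j+1}$ and that the robot is then aligned with $\hat q_j$. During slot $j+1$, continue the phase by (9) with $\hat q_j$ and $z=0$. Both $p$ and $\hat q_j+\zeta(s)$ are trajectories of (1) from the same state. During the slot their positions differ by $O(\mu^2h_j^2)$ and their velocities by $O(\mu h_j)$.

By (14), it follows that $|x-\zeta(s)|=O(\mu h_j^2)$ in the slot. Hence $d\le\bar d$ there, and (14) holds for $j+1$. Comparing the two estimates at the end of the slot shows that the misalignment with $\hat q_{j+1}$, at scale $(1-\mu)h_{j+1}$, is $O(\mu)$. Lemma 3 makes the realignment feasible. Its phase reset is smaller than the phase gained since the previous reset, so $s$ never falls below its starting value. This closes the induction and gives
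$$|x(t)-\zeta(s(t))|\le C\mu h_j^2,\qquad t\in[t_j,t_{j+1}],\quad j\ge3. \tag{15}$$

To report a continuous phase, spread each reset linearly over its realignment. This changes $s$ by $O(\mu h_j^2)$ and $\dot s$ by $O(\mu h_j)$. Thus (15) persists and $\dot s\ge(1-w)/4$. Since $\sum h_j=\infty$, eventually $s\ge0$ and $\zeta(s)=\gamma(s)$.

If $\varepsilon>0$, then eventually $h_j^2=\mu^{-4}\varepsilon^\nu$. If $\varepsilon=0$ and $t\le t_{j+1}$, then $t\le h_0(1+\ln(j+1))$, so $h_j\le h_0\exp(1-t/h_0)$. Since $h_0\le1$, (15) yields (13) in both cases. ∎

## 5 Target Encirclement with Very Smooth Target Motion

For $\beta>5$, a longer probe is better. By weaving slightly, the robot falls behind along the pattern while staying close to it. This supplies the longitudinal displacement that its constant speed otherwise prevents.

**Proposition 2.** *Let $\beta>5$ and let (4) hold. For every sufficiently small $\varepsilon>0$, there is a controller with the properties stated in Proposition 1, where now $\nu=(\beta-1)/(2\beta)$.*

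Put
$$\tau=\varepsilon^{1/\beta},\qquad \delta=\varepsilon^\nu,\qquad\text{so that}\qquad \varepsilon=\delta^2\tau,\quad \delta/\tau^2\to0\ \text{ as }\varepsilon\to0 . \tag{16}$$
A *long cycle* uses $\zeta=\gamma$ and a polynomial $\hat q$ of degree less than $k$. It starts with a realignment of duration $\tau$, followed by $2k$ blocks. Each block applies (9)–(10) with $z=0$ for time $(k-1)\tau$. It then applies, in local time $t\in[0,2\tau]$, the offset
$$z(t)=\begin{cases}\delta(\cos\Omega t-\cos2\Omega t)&\text{in the first }k\text{ blocks},\\ \delta\sin^2\big(\pi t/(2\tau)\big)&\text{in the last }k\text{ blocks}.\end{cases} \tag{17}$$
Here $\Omega$ is the largest multiple of $2\pi/\tau$ with $5\delta\Omega^2\le\lambda_0$. By (16), $\delta\Omega^2\asymp1$. For small $\varepsilon$, both offsets satisfy $z=O(\delta)$, $\dot z=O(\sqrt\delta)$ and $|\ddot z|\le\lambda_0$. They also have $z=\dot z=0$ at both ends.

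Let $S$ be the phase that would result from keeping $z=0$ throughout a block. With $P=\hat q+\gamma(S)$, the block contains a probe ending at local time $\tau$.

**Lemma 5.** *Suppose that on a long cycle $\hat q$ satisfies the assumptions of Lemma 3, its derivatives of positive order are $O(1)$, and the initial misalignment at scale $\tau$ is small. Let $T_0,N_0$ be the frame at the start of the cycle. In the first $k$ probes,*
$$|b|\asymp\delta\tau,\qquad n=-T_0+O(\tau).$$
*In the last $k$ probes, $b=\delta(N_0+B_0T_0+O(\tau))$ with a common $B_0=O(1)$.*

*Proof.* The function $\Lambda$ has bounded derivatives on the relevant domain, so
$$\Lambda=\Lambda_0+\Lambda_1z+B\dot z-G\dot z^2+O(\delta^{3/2}).$$
The coefficients are smooth functions of $(t,s)$, and
$$G=\tfrac12\big(1-\langle\dot{\hat q},N\rangle^2\big)^{-3/2}\ge\tfrac12 .$$
Put $\psi=s-S-B(t,s)z$. Then
$$\dot\psi=\Lambda_0(t,s)-\Lambda_0(t,S)+(\Lambda_1-\partial_tB-\dot s\,\partial_sB)z-G\dot z^2+O(\delta^{3/2}). \tag{18}$$
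Hence $|\dot\psi|\le C(|\psi|+\delta)$. As $\psi(0)=0$, we obtain $s-S=Bz+O(\delta\tau)$.

At local time $\tau$, we have $b=\gamma(s)-\gamma(S)+zN(s)$. Both time and phase vary by $O(\tau)$ over a cycle. This proves the assertion for the second offset, which has $z(\tau)=\delta$.

For the first offset, insert $s-S=Bz+O(\delta\tau)$ and $\dot s=\Lambda_0+O(\sqrt\delta)$ in (18). Freezing the coefficients at local time zero and using $\sqrt\delta\le\tau$ gives
$$\dot\psi=H_0z-G_0\dot z^2+O(\delta\tau),$$
with bounded constants $H_0$ and $G_0\ge1/2$. Now $\int_0^\tau z\,dt=0$, $z(\tau)=0$ and $\int_0^\tau\dot z^2dt=\frac52\delta^2\Omega^2\tau$. Therefore
$$S(\tau)-s(\tau)=\tfrac52G_0\delta^2\Omega^2\tau+O(\delta\tau^2)\asymp\delta\tau,$$
which proves the remaining assertion. ∎

**Lemma 6.** *Let $W$ be an interval of length $O(\tau)$, let $\hat t\in W$, and let $\delta'\ge\tau^\beta$. Suppose that $2k$ numbers $g_i=\langle n_i,q(t_i')\rangle+O(\delta')$ are given, with $t_i'\in W$. Suppose that they form two groups of $k$ such that:*

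- *within each group, the times are at least $\tau$ apart;*
- *in group $l$, $n_i=e_l+O(\tau)$, where $e_1,e_2$ are unit vectors with $|\det(e_1,e_2)|\ge c$.*

*Let $\hat q$ minimize $\max_i|g_i-\langle n_i,\hat q(t_i')\rangle|$ over polynomials of degree less than $k$ whose derivatives of positive order at $\hat t$ have coordinates bounded by $1+a+L$. Then, for small $\tau$,*
$$|\hat q^{(i)}-q^{(i)}|\le C\delta'\tau^{-i}\quad\text{on }W,\qquad i=0,1,2 .$$

*Proof.* The minimization is a linear program. The Taylor polynomial $q_T$ of $q$ at $\hat t$, of degree $k-1$, is feasible and has residuals $O(\delta')$. Thus $\Pi=\hat q-q_T$ satisfies $\langle n_i,\Pi(t_i')\rangle=O(\delta')$.

Let $M=\max_W|\Pi|$. Each polynomial $\langle e_l,\Pi\rangle$ is $O(\delta'+\tau M)$ at $k$ separated nodes. Lagrange's formula gives $M\le C(\delta'+\tau M)$, so $M=O(\delta')$. After rescaling $W$, equivalence of norms on polynomials gives $\Pi^{(i)}=O(\delta'\tau^{-i})$. The Taylor remainder contributes $O(\tau^{\beta-i})$. ∎

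*Proof of Proposition 2.* First run the controller of Section 3 with $\beta$ replaced by $5$, until $s\ge1$ and $h_j$ has reached its final value, of order $\varepsilon^{1/5}=o(\tau)$. Within a further time $O(\tau)$, collect $k$ fixes that are at least $\tau$ apart. Each supplies both coordinates of $q$ with error $O(\varepsilon^{2/5})$.

At the end of the current cycle, apply Lemma 6 with $\delta'=\varepsilon^{2/5}=o(\tau^2)$. Take $\hat t$ to be the present time, and let $W$ include the coming long cycle. By (14), the misalignment with the new polynomial at scale $\tau$ is
$$O(\varepsilon^{2/5}/\tau^2+\varepsilon^{1/5}/\tau)=o(1).$$
Hence Lemmas 3 and 5 apply to the first long cycle.

In such a cycle, $d=O(1)$, and by (9) the curves $P$ have bounded derivatives of orders $1,\dots,k$. By Lemmas 1 and 5, every probe output has error $O(\varepsilon/(\delta\tau))=O(\delta)$. Since $p$ is known, the outputs provide the data of Lemma 6 with $\delta'=\delta$. Use the resulting polynomial in the next long cycle, and repeat.

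Each long cycle ends with the robot aligned with its polynomial. The misalignment with the next one is $o(1)$ after the first cycle and $O(\delta/\tau^2)$ after every later cycle. So the procedure continues indefinitely with $|u|\le\bar u$.

From the third long cycle onward, the offsets, the phase resets and $\hat q-q$ are all $O(\delta)$. Spreading the resets as before gives (13). ∎

## 6 Fundamental Limits of Range-only Encirclement

### 6.1 Lower bounds

A centered circle is described by the range alone. For that pattern we consider the joint task of localization and circumnavigation, as in Shames et al. (2012). Define $E_{\rm loc}$ as in (3), but let the controller also output an estimate $\hat q(t)$, and use the error $\max\{\operatorname{dist}(x,\Gamma),|\hat q-q|\}$.

**Proposition 3.** *Let $\bar u$ be any finite limit. The following hold, with $\varepsilon>0$ sufficiently small where it appears.*

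- *(a) If $\Gamma$ is noncircular and $\beta=2$, then $E(0)>0$.*
- *(b) If $\Gamma$ is noncircular and $\beta>2$, then $E(\varepsilon)\ge c\varepsilon^{1-2/\beta}$.*
- *(c) If $\Gamma$ is noncircular and $\beta>2$, there is $M_0(\gamma,w,\beta)$ such that $a,L\ge M_0$ implies $E(\varepsilon)\ge c\varepsilon^\nu$.*
- *(d) If $\Gamma$ is a centered circle, then $E_{\rm loc}(0)>0$ for $\beta=2$, and $E_{\rm loc}(\varepsilon)\ge c\varepsilon^\nu$ for $\beta>2$.*

Parts (a), (b) and (d) hold for arbitrarily small $w,a,L>0$. Under (4) and for $\beta>2$, Propositions 1 and 2 match part (d), using the estimate $p-\gamma(s)$.

### 6.2 Proof of Proposition 3

We use the two-point method of optimal recovery (Micchelli and Rivlin, 1977). Lemma 7 shows that an accurate robot must stay close to a smooth trajectory. Lemma 8 uses this to construct a second target that produces the same measurements. Let $R(\alpha)$ denote rotation by $\alpha$.

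If $\Gamma$ is noncircular, choose $s^*$ with $\gamma(s^*)\ne0$ and
$$0<|\langle\gamma(s^*),T(s^*)\rangle|<\tfrac w4|\gamma(s^*)| .$$
Such a point exists near a boundary point of the set where $|\gamma|$ is maximal. Indeed, the derivative $\langle\gamma,T\rangle/|\gamma|$ of $|\gamma|$ vanishes at that boundary point, but not on any neighborhood of it. In case (d), take any $s^*$.

Let $\vartheta:\mathbb R\to\mathbb R$ be smooth and supported in $(s^*-1,s^*+1)$, with $|\vartheta|\le\arcsin(w/4)$. A *maneuver* centered at $t^*$ is the target motion
$$\dot q=R(\vartheta(S))T(S)-T(S),\qquad S=s^*+t-t^*. \tag{19}$$
It has $|\dot q|\le w/2$, and the target rests for $|t-t^*|\ge1$. The phase $S$ solves (9) with $\zeta=\gamma$, $\hat q=q$ and $z=0$. The curve $P=q+\gamma(S)$ has unit velocity $R(\vartheta(S))T(S)$.

In cases (a), (b) and (d), take $\vartheta\equiv0$. In case (c), choose $\vartheta$ so that $R(\vartheta)T\perp\gamma$ near $s^*$, which the choice of $s^*$ permits. Fix a short interval $I$ centered at $t^*$ on which $\gamma(S)\ne0$ and, in cases (c) and (d),
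$$\dot P\perp\gamma(S). \tag{20}$$
Thus the target stays abeam during $I$ in these two cases.

Make the same choices for the reversed parametrization of $\Gamma$. Any train of maneuvers with centers at least $6$ apart has $|\ddot q|$ and $\|q\|_\beta$ bounded by a constant depending only on $\gamma,w,\beta$. Let $M_0$ be twice this constant. In all four cases, such a train satisfies (2) with the three bounds halved.

**Lemma 7.** *Suppose that (19) holds and $\operatorname{dist}(x,\Gamma)\le\delta$ on $J=[t^*-3,t^*+3]$, with $\delta$ small. Write $x=\gamma(s)+zN(s)$. Then $\dot s$ has constant sign and $|\dot s|\ge c$ on $J$. If $\dot s>0$ and $s(t^*-2)=s^*-2$, then $\xi=p-P$ satisfies*
$$\xi=O(\delta),\qquad\dot\xi=O(\sqrt\delta),\qquad\ddot\xi=O(1)\quad\text{on }J. \tag{21}$$

*Proof.* A function on $J$ of size $O(\delta)$ with second derivative $O(1)$ has first derivative $O(\sqrt\delta)$. This is Landau's inequality, and it follows from Taylor's formula with step $\sqrt\delta$. It applies to $z$, because the signed distance to $\Gamma$ is smooth near $\Gamma$ and $\dot x,\ddot x$ are bounded.

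We have $\langle\dot p,N\rangle=\langle\dot q,N\rangle+\dot z$, so
$$(1-\kappa z)\dot s=\pm\sqrt{1-(\langle\dot q,N\rangle+\dot z)^2}-\langle\dot q,T\rangle .$$
The square root exceeds $|\langle\dot q,T\rangle|$ by at least $1-w-O(\sqrt\delta)$. Since $\dot s$ is continuous, the first assertion follows.

If $\dot s>0$, then $s$ solves (9) with $\hat q=q$, and (18) gives $|\dot\psi|\le C(|\psi|+\delta)$. Since $\psi(t^*-2)=O(\delta)$, Grönwall's inequality yields $s-S=O(\delta)$ on $J$. Hence $\xi=O(\delta)$. Clearly $\ddot\xi=O(1)$, and Landau's inequality bounds $\dot\xi$. ∎

For a small constant $c_0\in(0,1]$, set
$$\delta=\begin{cases}c_0,&\beta=2,\ \varepsilon=0,\\ c_0\varepsilon^{1-2/\beta},&\text{case (b)},\\ c_0\varepsilon^\nu,&\text{cases (c) and (d) with }\beta>2.\end{cases} \tag{22}$$

**Lemma 8.** *Assume (21) and (22), with $c_0$ and $\varepsilon$ sufficiently small. There is a trajectory $\tilde q$, with $\Delta=\tilde q-q$ supported in $I$, such that:*

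1. *$\big||p-\tilde q|-d\big|\le\varepsilon$ at all times;*
2. *$\sup|\dot\Delta|$, $\operatorname{ess\,sup}|\ddot\Delta|$ and $\|\Delta\|_\beta$ are at most $Cc_0$, with $C$ independent of $c_0$;*
3. *$|\Delta(t^*)|>2\delta$, and for noncircular $\Gamma$ also $\operatorname{dist}(p(t^*)-\tilde q(t^*),\Gamma)>\delta$.*

*Proof.* On $I$, put $r=|\gamma(S)|$, $e_1=\gamma(S)/r$ and $e_2=R(\pi/2)e_1$. Write $\xi=\xi_1e_1+\xi_2e_2$, so that $x=\xi+re_1$. Let $\chi$ be a smooth bump supported in the middle half of $I$, with $\chi(t^*)=1$. Put $\alpha=K\delta\chi$, where the constant $K$ is fixed in the last step, before $c_0$. For a scalar function $g$ supported in $I$, define $\tilde q$ on $I$ by
$$p-\tilde q=\xi+(r+g)R(\alpha)e_1,\quad\text{that is,}\quad\Delta=re_1-(r+g)R(\alpha)e_1 . \tag{23}$$

*Matching the range.* Resolving (23) along $R(\alpha)e_1$ and $R(\alpha)e_2$ shows that $|p-\tilde q|=d$ if $g$ equals
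$$f=\sqrt{(r+\xi_1)^2+\xi_2^2-(\xi_2\cos\alpha-\xi_1\sin\alpha)^2}-r-\xi_1\cos\alpha-\xi_2\sin\alpha .$$
For any other $g$, the mismatch is at most $|g-f|$. The function $f$ vanishes where $\alpha=0$, and we extend it by zero outside $I$. Taylor's formula in $\alpha$ gives
$$f=-\frac{\alpha r\xi_2}{r+\xi_1}+\alpha^2F(r,\alpha,\xi_1,\xi_2) \tag{24}$$
with $F$ smooth. All derivatives of $\alpha$ are $O(\delta)$. By (21), the last term of (24) and its first two derivatives are $O(\delta^2)$. In all cases, therefore,
$$f=O(\delta^2),\qquad\dot f=O(\delta),\qquad\ddot f=O(\delta). \tag{25}$$

Under (20), we have $\xi_2=\pm\langle\xi,\dot P\rangle$. Both $p$ and $P$ have unit speed, so $\langle\dot\xi,\dot P\rangle=-|\dot\xi|^2/2$. Hence
$$\pm\dot\xi_2=-\tfrac12|\dot\xi|^2+\langle\xi,\ddot P\rangle=O(\delta),\qquad\ddot\xi_2=O(\sqrt\delta).$$
In cases (c) and (d), (24) thus gives the stronger bounds
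$$\dot f=O(\delta^2),\qquad\ddot f=O(\delta^{3/2}). \tag{26}$$

*Making the target smooth.* If $\beta=2$, take $g=f$. Properties 1 and 2 follow from (23) and (25).

If $\beta>2$, put $\tau=\varepsilon^{1/\beta}$. Let $g$ be the convolution of $f$ with $\tau^{-1}\varrho(\cdot/\tau)$, where $\varrho$ is a fixed smooth even probability density supported in $[-1,1]$. For small $\varepsilon$, $g$ is supported in $I$. With
$$M=\min\{\tau\|\dot f\|_\infty,\ \tau^2\|\ddot f\|_\infty\},$$
Taylor's formula and differentiation of the kernel give
$$|g-f|\le CM,\qquad|g^{(i)}|\le CM\tau^{-i}\quad(2\le i\le k).$$

In case (b), (25) gives $M\le C\tau^2\delta=Cc_0\varepsilon$. In cases (c) and (d), (26) gives
$$M\le C\min\{\tau\delta^2,\tau^2\delta^{3/2}\}\le Cc_0\min\{\varepsilon^{1/\beta+2\nu},\varepsilon^{2/\beta+3\nu/2}\}\le Cc_0\varepsilon,$$
because one of the two exponents equals $1$ by (5). Property 1 follows for small $c_0$.

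We also have $g,\dot g=O(\delta)$ and $|g^{(i)}|\le Cc_0\tau^{\beta-i}$ for $2\le i\le k$. Consequently,
$$|g^{(k-1)}(t)-g^{(k-1)}(t')|\le Cc_0\min\{\tau^{\beta-k+1},\tau^{\beta-k}|t-t'|\}\le Cc_0|t-t'|^{\beta-k+1}.$$
Since $r,e_1,\alpha$ are smooth, (23) gives property 2.

*Separating the targets.* Since $g=O(\delta^2)$, at time $t^*$ we have
$$p-\tilde q=R(K\delta)\gamma(s^*)+\xi+O(\delta^2),\qquad|\Delta|=K\delta|\gamma(s^*)|+O(\delta^2).$$
The signed distance from $R(K\delta)\gamma(s^*)$ to $\Gamma$ is $K\delta\langle\gamma(s^*),T(s^*)\rangle+O(\delta^2)$. By (21), $|\xi|\le C_1\delta$ with $C_1$ independent of $K$.

Choose $K$ with $K|\gamma(s^*)|\ge3$. In the noncircular case, also require $K|\langle\gamma(s^*),T(s^*)\rangle|\ge C_1+2$. Property 3 then holds for small $\delta$. ∎

*Proof of Proposition 3.* Suppose that some controller has steady-state error less than the $\delta$ of (22) for every admissible target and noise. We first construct a target, using zero noise.

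Start with a target at rest. Suppose that finitely many maneuvers have been placed and that the target rests afterward. The relative position eventually stays within $\delta$ of $\Gamma$. By Lemma 7 with $\vartheta\equiv0$, its phase then moves in one direction at speed at least $c$. Orient $\gamma$ in this direction. The phase passes $s^*-2$, modulo the length of $\Gamma$, at arbitrarily late times.

Choose such a time as $t^*-2$, with $t^*$ at least $6$ beyond the previous center, and add a maneuver centered at $t^*$. By causality, the run is unchanged up to $t^*-1$.

Repeating this step produces an admissible target $q$ with infinitely many maneuvers. In its noise-free run, the error is eventually below $\delta$. Lemmas 7 and 8 therefore apply to every sufficiently late maneuver. Add all the corresponding functions $\Delta$ to $q$, and call the result $\tilde q$. Their supports are more than one time unit apart. By property 2, $\tilde q$ is admissible when $c_0$ is small.

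Give $\tilde q$ the noise $\tilde\omega=|p-q|-|p-\tilde q|$. Property 1 gives $|\tilde\omega|\le\varepsilon$, and the measurement along $p$ is the same as for $q$. By uniqueness, the robot follows the same trajectory and outputs the same estimate.

For noncircular $\Gamma$, property 3 makes the error for $\tilde q$ exceed $\delta$ at infinitely many centers. In case (d), the two targets are more than $2\delta$ apart at these times, so one estimate cannot eventually stay within $\delta$ of both. Each conclusion contradicts the assumption. ∎

## 7 Conclusions

A unicycle with a sufficient turn rate can use ranges alone to converge to any smooth simple closed pattern around a slower target with known Hölder smoothness above two. For noncircular patterns, a bound on the target's acceleration alone is never enough. For sufficiently agile targets, the optimal error under range noise has order $\varepsilon^\nu$, and the formula for $\nu$ changes at $\beta=5$.

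When $a$ or $L$ is below $M_0$, we have only bounded the error for a noncircular pattern between $c\varepsilon^{1-2/\beta}$ and $C\varepsilon^\nu$. The controllers rely on exact execution of (1), including jumps in the turn rate. In the noise-free case their probing frequency grows without bound. Actuator lag, odometry errors and collision avoidance during the approach are not treated.
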